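# CLARE: A Clipped Multi-Level Framework for Margin-Optimal Preference Learning under Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative preference optimization has recently been analyzed as a contextual Bradley–Terry bandit whose $d$-dimensional parameter drifts by at most $V$ in total over $T$ rounds. The existing dynamic regret bound is at best of order $V^{1/3}T^{2/3}$, and it assumes a uniform margin $\gamma$, covariance diversity and a fully supported comparator. We introduce CLARE (Clipped Layered Adaptive Reference Evolution), a polynomial-time learner that needs neither of the last two assumptions. Without knowing $\gamma$, it has regret $\tilde O(d\sqrt{VT/\gamma}+d^2/\gamma)$ with high probability, even when contexts and parameters are chosen adaptively. More generally, we bound its regret by the number of rounds at each margin scale, and we prove a lower bound that matches up to logarithmic factors. The upper bound rests on clipping the spectrum of the design matrix, which makes the bias from drift independent of the dimension. The lower bound uses contexts under which detecting a change is as expensive as learning the parameter afresh.

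## 1 Introduction

Language-model agents are increasingly refined by repeated rounds of preference optimization, during which the underlying preferences may change. Jeon et al. (2026) model the EvoDPO component of their ATLAS framework as a non-stationary preference bandit. Their main theorem bounds the dynamic regret by

$$O\big(T^{\kappa}V+T^{1-\kappa/2}\sqrt{\log(T/\delta)}+T^{1-\kappa}+V\big),$$

which is $\tilde O(V^{1/3}T^{2/3})$ for the best window length $T^\kappa$. The exponent $2/3$ is the worst-case exponent for drifting bandits with rewards (Besbes et al., 2014; Cheung et al., 2019) and with comparisons (Saha and Gupta, 2022). For changing action sets, Hu et al. (2026) attain it with linear rewards, and Lee and Oh (2026) obtain $T^{3/4}$ with generalized linear rewards.

These rates do not explain what the margin is worth. With $K$ arms and no contexts, a margin permits only $O(V/\gamma)$ changes of the best arm, so switching guarantees (Auer et al., 2002) give a $\sqrt T$ rate at a cost polynomial in $K$. Finer gap-dependent bounds are also known in that setting (Krishnamurthy and Gopalan, 2021; Suk, 2024). With contexts and arbitrarily many actions, the natural approach treats drift as misspecification. However, general misspecification can be tolerated only up to about $\gamma/\sqrt d$ (Lattimore et al., 2020; W. Zhang et al., 2023), so this approach loses a power of $d$.

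CLARE avoids that loss by capping the confidence that its estimators may accumulate in any direction. Several of its ingredients come from earlier work. Layered elimination is due to Auer (2002) and Chu et al. (2011). It was analyzed under misspecification by Takemura et al. (2021) and W. Zhang et al. (2023), and applied to comparisons by Di et al. (2024). Our estimator is an online Newton step (Hazan et al., 2007; L. Zhang et al., 2016). Keeping a covariance matrix from collapsing is an established tracking device (see Vaits et al., 2013), and restarts follow Besbes et al. (2014). The new step is a potential function showing that the cap costs only a constant factor in comparisons.

Our lower bound builds on the hidden-change argument of Garivier and Moulines (2011) and on nearly orthogonal actions as in Lattimore et al. (2020). Jin (2026) uses posterior-dependent action sets for stationary lower bounds. We use them to make the evidence for a change cancel to first order.

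This paper makes four contributions.

(i) We bound the dynamic regret by the realized margin profile (Theorem 1). Under a uniform margin, this improves $V^{1/3}T^{2/3}$ to $\sqrt{VT}$ and removes two assumptions (Corollary 2).

(ii) We prove a lower bound that is sharp in $d$, $V$, $\gamma$ and $T$ up to logarithms (Theorem 3). A single learner is therefore nearly minimax optimal across margin profiles (Corollary 4).

(iii) We show that the assumption of a known budget $V$, which we keep, cannot be dropped in general (Proposition 5).

(iv) We show that covariance diversity must be dropped: together with a margin, it forces linear regret (Proposition 6).

## 2 Proposed Methods

### 2.1 Preference Model and Margin Profile

**Problem formulation.** Let $T\ge2$, and let $\mathcal Y$ be a finite set of at least two actions. The feature map is known and scaled so that $\|\phi(x,y)\|_2\le1$. In round $t$, the environment chooses a context $x_t$ and a hidden parameter $\theta_t\in\mathbb R^d$, both of which may depend on the past. For known $B\ge1$ and $V\ge0$, almost surely

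$$\|\theta_t\|_2\le B,\qquad \sum_{t=2}^T\|\theta_t-\theta_{t-1}\|_2\le V .$$

Write $\phi_t(y)=\phi(x_t,y)$ and $u_t(y)=\langle\theta_t,\phi_t(y)\rangle$. After seeing $x_t$, the learner chooses a distribution $\pi_t$ and draws $y_t^{(1)},y_t^{(2)}$ independently from it. It then observes

$$p_t\sim\mathrm{Bernoulli}\big(\sigma(\langle\theta_t,\psi_t\rangle)\big),\qquad \psi_t=\phi_t(y^{(1)}_t)-\phi_t(y^{(2)}_t),$$

where $\sigma$ is the logistic function. The dynamic regret is

$$R_T=\sum_{t=1}^T r_t,\qquad r_t=\max_y u_t(y)-\mathbb E_{y\sim\pi_t}u_t(y).$$

This is the protocol and regret of Jeon et al. (2026). The curvature constant is $m_0=\sigma'(2B)\le1/4$.

**Margin profile.** Let $\Delta_t$ be the difference between the two largest utilities in round $t$, so that $\Delta_t=0$ in a tie. The margin profile is

$$N(\gamma)=\#\{t\le T:\Delta_t\le\gamma\}.$$

It may be random, and the learner has no information about it in advance.

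### 2.2 CLARE algorithm

CLARE has $M=\lceil\log_2T\rceil$ levels. Level $\ell$ keeps a reference estimate $\hat\theta_\ell$ and a matrix $H_\ell$, and resolves utility differences of size $\varepsilon_\ell$. For $\delta\in(0,1)$, set

$$\iota=\log\frac{8dT}{\delta},\qquad \lambda=\frac2{m_0^2},\qquad \beta^2=\frac{2B^2+100d\iota}{m_0^2},\qquad G^2=10d\iota\beta^2,$$

$$\varepsilon_\ell=B2^{-\ell-1},\qquad \Lambda_\ell=\frac{16\beta^2}{\varepsilon_\ell^2}.$$

The notation $\tilde O$ hides powers of $\iota$ and factors depending only on $B$. In particular, $G=\tilde O(d)$.

**Clipped reference update.** Let $g$ equal $\sigma$ on $[-2B,2B]$, and extend it continuously to $\mathbb R$ with slope $m_0$. An update of level $\ell$ with $(\psi,p)$ sets $\tilde H=H_\ell+\psi\psi^\top$ and then

$$\hat\theta_\ell\leftarrow\hat\theta_\ell+\frac2{m_0}\tilde H^{-1}\psi\,\big(p-g(\langle\hat\theta_\ell,\psi\rangle)\big),\qquad H_\ell\leftarrow\mathrm{clip}_{\Lambda_\ell}(\tilde H).\tag{1}$$

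Here $\mathrm{clip}_\Lambda$ keeps the eigenvectors and replaces each eigenvalue $x$ by $\min\{x,\Lambda\}$.

**Reference renewal.** Each level counts its own visits, as defined in Algorithm 1, and groups them into consecutive blocks. If $\varepsilon_\ell\ge8V$, all visits form one block. Otherwise the level is called *restarting*, and its $i$-th block consists of $\lceil ia_\ell\rceil$ visits, where $a_\ell=G^2/(\varepsilon_\ell V)$.

> **Algorithm 1: CLARE, round $t$**
>
> 1. Observe $x_t$ and set $A_1=\mathcal Y$.
> 2. For $\ell=1,\dots,M$:
>    - If $|A_\ell|=1$, let $\pi_t$ be the point mass on $A_\ell$ and go to step 4.
>    - Otherwise level $\ell$ is *visited*. If this visit opens a block, set $(\hat\theta_\ell,H_\ell)=(0,\lambda I)$.
>    - If some $y,y'\in A_\ell$ satisfy $\beta\|\phi_t(y)-\phi_t(y')\|_{H_\ell^{-1}}>\varepsilon_\ell$, let $\pi_t$ be uniform on $\{y,y'\}$ and go to step 4. The round is then a *probe* of level $\ell$.
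>    - Otherwise set $A_{\ell+1}=\{y\in A_\ell:\max_{y'\in A_\ell}\langle\hat\theta_\ell,\phi_t(y')-\phi_t(y)\rangle\le2\varepsilon_\ell\}$.
> 3. Let $\pi_t$ be a point mass on any element of $A_{M+1}$.
> 4. Draw $y_t^{(1)},y_t^{(2)}\sim\pi_t$ and observe $p_t$. If the round is a probe of level $\ell$ and the draws differ, apply (1) to level $\ell$ with $(\psi_t,p_t)$.

A round takes time polynomial in $d$, $|\mathcal Y|$ and $\log T$. No past comparisons are stored.

### 2.3 Theorems for Margin-Dependent Analysis

**Scope of the theory.** The results concern the bandit model of Section 2.1, and the upper bounds are for CLARE rather than the sliding-window learner of Jeon et al. They make no claim about sequence-level fine-tuning. Below, $c$ and $C$ are positive absolute constants.

**Dynamic regret analysis.** The cost of $n$ rounds at margin scale $\gamma$ is described by

$$\rho_{G,\nu}(n,\gamma)=\min\Big\{\gamma n,\ \frac{G^2}{\gamma}+\mathbf 1\{\gamma\le\nu V\}\,G\sqrt{\frac{Vn}{\gamma}}\Big\}.$$

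The first entry is the price of ignoring this scale. The second is the price of learning it once and, if drift can affect it, of tracking it.

**Theorem 1 (Upper bound).** *Let $\gamma_\ell=16\varepsilon_\ell$. In every environment of Section 2.1, with probability at least $1-\delta$, CLARE satisfies*

$$R_T\le C\sum_{\ell=1}^M\rho_{G,128}\big(N(\gamma_\ell),\gamma_\ell\big).$$

**Corollary 2 (Uniform margin).** *On the same event, if $\Delta_t\ge\gamma\ge0$ for all $t$, then*

$$R_T\le C\min\Big\{\frac{G^2}\gamma,\ G\sqrt T\Big\}+C\,\mathbf 1\{\gamma\le128V\}\min\Big\{G\sqrt{\frac{VT}\gamma},\ G^{2/3}V^{1/3}T^{2/3}\Big\}.$$

*When $\gamma=0$, each minimum is read as its second entry.*

The margin is needed only at the contexts that actually occur.

**Optimality.**

**Theorem 3 (Lower bound).** *Let $d\ge2$ and $0<\gamma\le1/100$. There are a finite action set and a feature map with the following property. For every $V\ge0$, every $n\in\{1,\dots,T\}$ and every learner, some environment with $B=1$ and variation at most $V$ satisfies*

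$$\mathbb E R_T\ge c\,\rho_{d,1/20}(n,\gamma).$$

*Its parameter path is fixed in advance. Its margin is at least $\gamma$ at all times and all contexts, and $\Delta_t=1/2$ for $t>n$.*

**Corollary 4 (Minimax regret of a profile).** *Let $d\ge2$, and let $n:(0,\infty)\to\{0,\dots,T\}$ be nondecreasing with $n(1/100)=T$. Let $\mathfrak R$ be the minimax expected regret, for the worst action set and feature map, over environments with $N(\gamma)\le n(\gamma)$ for all $\gamma>0$. Then*

$$c\sup_{0<\gamma\le1/100}\rho_{d,1/20}(n(\gamma),\gamma)\ \le\ \mathfrak R\ \le\ \tilde O\Big(\sup_{0<\gamma\le1/100}\rho_{d,128}(n(\gamma),\gamma)\Big).$$

The two suprema are equal when $V\ge1/5$. For smaller $V$, the expressions differ only in the constant inside the indicator.

**Role of the assumptions.** The next result is in the spirit of Marinov and Zimmert (2021), who rule out adaptation to an unknown number of switches against adaptive adversaries.

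**Proposition 5 (Knowledge of the budget).** *Let $d>2^{17}$, $0<\gamma\le1/100$ and $20\gamma\le V\le c\min\{\gamma^{-3},\gamma^3T/d^2\}$, and use the feature map of Theorem 3. Suppose a learner has expected regret at most $R_0\le c\gamma T$ in every environment with a constant parameter and margin at least $\gamma$. Then, in some environment with variation at most $V$ and margin at least $\gamma$,*

$$\mathbb ER_T\ge c\min\Big\{\gamma T,\ \frac{d^2VT}{\gamma R_0}\Big\}.$$

For example, fix such a $d$ and take $\gamma=T^{-1/4}$. Stationary regret $\tilde O(\sqrt T)$ then forces regret $\tilde\Omega(T^{3/4})$ at $V=1$. A learner that knows $V=1$ attains $\tilde O(T^{5/8})$.

**Proposition 6 (Diversity forces linear regret).** *Suppose $\Delta_t\ge\gamma>0$ for all $t$. Fix $c_0>0$, $\lambda_0\ge0$ and a window length $W\le T$ with $c_0W\ge2\lambda_0$. For any learner, the following holds with probability at least $1-\delta$. If every window $I$ of $W$ consecutive rounds has $\lambda_{\min}(\sum_{t\in I}\psi_t\psi_t^\top)+\lambda_0\ge c_0W$, then*

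$$R_T\ge\frac{\gamma c_0dT}{64}-\frac\gamma4\log\frac1\delta .$$

Thus, with constant $c_0$ and $\gamma$, the margin and diversity assumptions of Jeon et al. are jointly incompatible with sublinear regret. Appendix A proves the upper bounds, and Appendix B proves the remaining statements.

## 3 Comparison of Rates

Table 1 lists the leading drift terms. The second, third and fourth rows concern reward feedback, and none of them exploits a margin.

| Work | Feedback | Conditions | Drift term |
|---|---|---|---|
| Jeon et al. (2026) | preference | margin, diversity, comparator support | $V^{1/3}T^{2/3}$ ($d,\gamma$ suppressed) |
| Wei and Luo (2021) | generalized linear | fixed action set, $V$ unknown | $dV^{1/3}T^{2/3}$ |
| Lee and Oh (2026) | generalized linear | oblivious parameter path | $d^{3/4}V^{1/4}T^{3/4}$ |
| Hu et al. (2026) | linear | oblivious parameter path | $d^{5/6}V^{1/3}T^{2/3}$ |
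| **Corollary 2** | preference | unknown margin $\gamma$ | $d\sqrt{VT/\gamma}$ |
| Corollary 2, $\gamma=0$ | preference | no margin | $d^{2/3}V^{1/3}T^{2/3}$ |

*Table 1: Dynamic regret up to logarithms, curvature and norm bounds.*

**Uniform margin.** The margin improves on the worst-case drift term once $\gamma$ exceeds about $(d^2V/T)^{1/3}$. There is also a transition at $V\asymp\gamma$. For $V<\gamma/128$, the regret is $\tilde O(d^2/\gamma)$, whereas a misspecification argument would require $V\lesssim\gamma/\sqrt d$. For $V\ge20\gamma$ and $\gamma\le1/100$, every learner suffers $\Omega(\min\{\gamma T,d\sqrt T\})$.

**Soft margin.** Take $n(\gamma)=\lfloor T\min\{1,(100\gamma)^\alpha\}\rfloor$ with $\alpha\ge0$, and let $1\le V\le T/d^2$. Since $\min\{\gamma n,d^2/\gamma\}\le d\sqrt n\le d\sqrt{Vn/\gamma}$, Corollary 4 reduces to maximizing $\min\{T\gamma^{1+\alpha},d\sqrt{VT\gamma^{\alpha-1}}\}$. For fixed $\alpha$, this gives

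$$\mathfrak R=\tilde\Theta\Big(T\,(d^2V/T)^{\min\{\frac{1+\alpha}{3+\alpha},\,\frac12\}}\Big).$$

The exponent of $T$ falls from $2/3$ at $\alpha=0$ to $1/2$ at $\alpha=1$, and stays there.

## 4 Conclusion

We determined how margins govern dynamic regret in the drifting linear preference bandit. CLARE attains the minimax rate up to logarithms without knowing the margin profile. Under a uniform margin, its drift cost is $\tilde O(d\sqrt{VT/\gamma})$. The optimal dimension dependence for small action sets or non-adaptive contexts is left open.

## References

- P. Auer. Using confidence bounds for exploitation-exploration trade-offs. *JMLR*, 2002.
- P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.
- O. Besbes, Y. Gur, A. Zeevi. Stochastic multi-armed-bandit problem with non-stationary rewards. *NeurIPS*, 2014.
- W. C. Cheung, D. Simchi-Levi, R. Zhu. Learning to optimize under non-stationarity. *AISTATS*, 2019.
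- W. Chu, L. Li, L. Reyzin, R. Schapire. Contextual bandits with linear payoff functions. *AISTATS*, 2011.
- Q. Di, T. Jin, Y. Wu, H. Zhao, F. Farnoud, Q. Gu. Variance-aware regret bounds for stochastic contextual dueling bandits. *ICLR*, 2024.
- A. Garivier, E. Moulines. On upper-confidence bound policies for switching bandit problems. *ALT*, 2011.
- E. Hazan, A. Agarwal, S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 2007.
- Z. Hu, Y. Yao, J. Zhang, Z. Zhou. Dynamic regret for non-stationary linear bandits via misspecification reductions. arXiv:2607.02891, 2026.
- U. Jeon, J. Kwon, M. A. Sullivan, C. E. Lee, G. Lin. ATLAS: A multi-LLM training framework for EvoDPO with adaptive reference evolution. arXiv:2602.02709, 2026.
- T. Jin. Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170, 2026.
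- R. Krishnamurthy, A. Gopalan. On slowly-varying non-stationary bandits. arXiv preprint, 2021.
- T. Lattimore, C. Szepesvári, G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. *ICML*, 2020.
- J. Lee, M. Oh. Nonstationary generalized linear bandits with discounted online mirror descent. arXiv:2605.25590, 2026.
- T. Marinov, J. Zimmert. The Pareto frontier of model selection for general contextual bandits. *NeurIPS*, 2021.
- A. Saha, S. Gupta. Optimal and efficient dynamic regret algorithms for non-stationary dueling bandits. *ICML*, 2022.
- J. Suk. Adaptive smooth non-stationary bandits. arXiv:2407.08654, 2024.
- K. Takemura et al. A parameter-free algorithm for misspecified linear contextual bandits. *AISTATS*, 2021.
- N. Vaits, E. Moroshko, K. Crammer. Second-order non-stationary online learning for regression. arXiv:1303.0140, 2013.
- C.-Y. Wei, H. Luo. Non-stationary reinforcement learning without prior knowledge: an optimal black-box approach. *COLT*, 2021.
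- L. Zhang, T. Yang, R. Jin, Y. Xiao, Z.-H. Zhou. Online stochastic linear optimization under one-bit feedback. *ICML*, 2016.
- W. Zhang, J. He, Z. Fan, Q. Gu. On the interplay between misspecification and sub-optimality gap in linear contextual bandits. arXiv:2303.09390, 2023.

## A Proofs of the Upper Bounds in Section 2.3

### A.1 Preliminaries and Definitions

Let $T_\ell$, $Q_\ell$ and $K_\ell$ be the total numbers of visits, probes and opened blocks of level $\ell$. Suppose level $\ell$ is visited in round $t$, and its current block opened in round $t_0$. The local variation is

$$v_{t,\ell}=\sum_{s=t_0}^{t-1}\|\theta_{s+1}-\theta_s\|_2 .$$

Put $b_{t,\ell}=8v_{t,\ell}$ if level $\ell$ is restarting and visited in round $t$. Otherwise put $b_{t,\ell}=0$.

Since $\Lambda_\ell\ge\lambda$, we always have $\lambda I\preceq H_\ell\preceq\Lambda_\ell I$. For an update in round $t$, let $w_t=\|\psi_t\|^2_{H_\ell^{-1}}$, computed before the update. The probe rule and $\|\psi_t\|_2\le2$ give

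$$\frac{16}{\Lambda_\ell}=\frac{\varepsilon_\ell^2}{\beta^2}<w_t\le\frac4\lambda=2m_0^2\le\frac18.\tag{2}$$

For $\ell\le M$ we have $\varepsilon_\ell\ge B/(4T)$. Also $e^\iota\ge8dT\ge16$. Hence

$$\Lambda_\ell/\lambda\le128T^2(2+100d\iota)\le204e^{3\iota}\le e^{5\iota}.\tag{3}$$

### A.2 Auxiliary Lemmas

**Lemma A.1 (Clipped potential).** *In any block of level $\ell$, the updates satisfy $\sum w_t\le10d\iota$. In particular, the block contains at most $G^2/\varepsilon_\ell^2$ updates.*

*Proof.* Drop the index $\ell$ and define

$$\Phi(H)=\log\det H-\frac{\operatorname{tr}H}{\Lambda}.$$

This is the sum of $f(x)=\log x-x/\Lambda$ over the eigenvalues of $H$. Because $f$ is maximized at $x=\Lambda$, clipping cannot decrease $\Phi$. By (2), the rank-one step increases $\Phi$ by

$$\log(1+w_t)-\frac{\|\psi_t\|_2^2}{\Lambda}\ge\frac{3w_t}4-\frac{w_t}4=\frac{w_t}2 .$$

Every eigenvalue of $H$ lies in $[\lambda,\Lambda]$, so (3) gives $\Phi(H)-\Phi(\lambda I)\le d\log(\Lambda/\lambda)\le5d\iota$. This proves the first claim. The second follows from $w_t>\varepsilon^2/\beta^2$. ∎

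**Lemma A.2 (Dimension-free drift bias).** *With probability at least $1-\delta/2$, every visit to every level satisfies, before any update in that round,*

$$\|\hat\theta_\ell-\theta_t\|_{H_\ell}\le\beta+2\sqrt{\Lambda_\ell}\,v_{t,\ell}.$$

*On this event, whenever $A_{\ell+1}$ is formed, all $y,y'\in A_\ell$ satisfy*

$$|\langle\hat\theta_\ell-\theta_t,\phi_t(y)-\phi_t(y')\rangle|\le\varepsilon_\ell+8v_{t,\ell}\le2\varepsilon_\ell+b_{t,\ell}.\tag{4}$$

*Proof.* Fix a level and drop its index.

*One update.* Consider an update in round $s$. Put

$$e=\hat\theta-\theta_s,\qquad z=\langle e,\psi_s\rangle,\qquad \xi=p_s-\sigma(\langle\theta_s,\psi_s\rangle).$$

The slopes of $g$ lie in $[m_0,1/4]$, and $g=\sigma$ at $\langle\theta_s,\psi_s\rangle$. Thus $p_s-g(\langle\hat\theta,\psi_s\rangle)=\xi-\mu z$ for some $\mu\in[m_0,1/4]$. The error $e'$ after the update, still measured from $\theta_s$, satisfies

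$$\|e'\|_{\tilde H}^2=\|e\|_H^2+z^2+\frac4{m_0}z(\xi-\mu z)+\frac4{m_0^2}\|\psi_s\|_{\tilde H^{-1}}^2(\xi-\mu z)^2 .$$

Use $\mu\ge m_0$, $(\xi-\mu z)^2\le2+z^2/8$ and $\|\psi_s\|^2_{\tilde H^{-1}}\le w_s\le2m_0^2$. Since the clipped matrix satisfies $H'\preceq\tilde H$, we obtain

$$\|e'\|_{H'}^2\le\|e\|_H^2+Z_s+\frac{8w_s}{m_0^2},\qquad Z_s=\frac{4z\xi}{m_0}-2z^2.\tag{5}$$

In rounds without an update of this level, set $Z_s=w_s=0$. Then (5) holds with $e'=e$ and $H'=H$.

*Noise.* Conditionally on everything before $p_s$, the value $z$ is fixed, and $\xi$ is centered and lies in an interval of length one. Hoeffding's lemma shows that $\exp(m_0^2Z_s)$ has conditional mean at most one. Apply Ville's maximal inequality from each starting round, and take a union bound over levels and starting rounds. With probability at least $1-\delta/2$, all levels and all $t_0\le t\le T$ satisfy

$$\sum_{s=t_0}^{t-1}Z_s\le\frac{\log(2MT/\delta)}{m_0^2}\le\frac{2\iota}{m_0^2}.\tag{6}$$

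*Drift.* Let $t$ be a visit in a block opened at $t_0$. For $t_0\le s\le t$, let $U_s=\|\hat\theta-\theta_s\|_H$ before any update in round $s$. The reset gives $U_{t_0}^2\le\lambda B^2$. For $s<t$, expanding the square and using $H'\preceq\Lambda I$ gives

$$U_{s+1}^2\le\|e'\|_{H'}^2+2\sqrt\Lambda\,U_{s+1}\|\theta_{s+1}-\theta_s\|_2 .$$

Let $U=\max_{t_0\le s\le t}U_s$, and sum up to the round attaining this maximum. By (5), (6) and Lemma A.1,

$$U^2\le\frac{2B^2+2\iota+80d\iota}{m_0^2}+2\sqrt\Lambda\,v_{t,\ell}U\le\beta^2+2\sqrt\Lambda\,v_{t,\ell}U .$$

Hence $U\le\beta+2\sqrt\Lambda\,v_{t,\ell}$.

When $A_{\ell+1}$ is formed, every feature difference in $A_\ell$ has $H^{-1}$-norm at most $\varepsilon/\beta=4/\sqrt\Lambda$. Cauchy–Schwarz gives the first inequality of (4). The second is immediate for restarting levels. For the other levels, $8v_{t,\ell}\le8V\le\varepsilon_\ell$. ∎

**Lemma A.3 (Probe count).** *With probability at least $1-\delta/2$, every level has $Q_\ell\le4K_\ell G^2/\varepsilon_\ell^2$.*

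*Proof.* Let $Q'_\ell$ count the updates. Each probe causes an update with conditional probability $1/2$. Therefore $(4/3)^{Q_\ell}2^{-Q'_\ell}$ is the final value of a martingale with mean one. Markov's inequality and a union bound give

$$Q_\ell\log(4/3)\le Q'_\ell\log2+\log(2M/\delta)$$

for all $\ell$, and so $Q_\ell\le3Q_\ell'+4\iota$. If $K_\ell\ge1$, use Lemma A.1 and $4\iota\le G^2/\varepsilon_\ell^2$. If $K_\ell=0$, there are no probes. ∎

**Lemma A.4 (Renewal schedule).** *For a restarting level, put $X_\ell=G\sqrt{VT_\ell/\varepsilon_\ell}$. Then*

$$\frac{K_\ell G^2}{\varepsilon_\ell}\le\frac{G^2}{\varepsilon_\ell}+\sqrt2X_\ell,\qquad \sum_tb_{t,\ell}\le24X_\ell .$$

*Proof.* Assume $K_\ell\ge1$, as otherwise both claims are trivial. The completed blocks contain at least $a_\ell(K_\ell-1)^2/2$ visits. Thus $K_\ell\le1+\sqrt{2T_\ell/a_\ell}$, which is the first claim.

The first visit of a block has $v_{t,\ell}=0$. The number of other visits in the block is at most

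$$\min\{T_\ell,K_\ell a_\ell\}\le\min\{T_\ell,a_\ell\}+\sqrt{2a_\ell T_\ell}\le3\sqrt{a_\ell T_\ell}.$$

Blocks occupy disjoint time intervals, so their variations sum to at most $V$. Hence $\sum_tv_{t,\ell}\le3V\sqrt{a_\ell T_\ell}=3X_\ell$, where the sum is over visits. ∎

**Lemma A.5 (Surviving actions).** *On the event of Lemma A.2, whenever $A_\ell$ is formed in round $t$, each $y\in A_\ell$ satisfies*

$$\max_{\mathcal Y}u_t-u_t(y)\le8\varepsilon_\ell+\sum_{i<\ell}b_{t,i}.$$

*Proof.* For $\ell=1$ this holds because $8\varepsilon_1=2B$. Suppose $A_{\ell+1}$ is formed. Let $y^\circ$ and $\hat y$ maximize the true and estimated utilities on $A_\ell$, respectively.

The action $\hat y$ survives. If $y^\circ$ does not, then (4) gives $u_t(\hat y)\ge u_t(y^\circ)-b_{t,\ell}$. So level $\ell$ lowers the best surviving utility by at most $b_{t,\ell}$. Applying this to the earlier levels gives

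$$u_t(y^\circ)\ge\max_{\mathcal Y}u_t-\sum_{i<\ell}b_{t,i}.$$

For $y\in A_{\ell+1}$, the elimination rule and (4) give $u_t(y^\circ)-u_t(y)\le4\varepsilon_\ell+b_{t,\ell}=8\varepsilon_{\ell+1}+b_{t,\ell}$. Combining the two inequalities proves the claim for $\ell+1$. ∎

### A.3 Dynamic regret decomposition

Work on the events of Lemmas A.2 and A.3. The rest of the argument is deterministic. Abbreviate $N_\ell=N(\gamma_\ell)$ and $\rho_\ell=\rho_{G,128}(N_\ell,\gamma_\ell)$. Let $j\in\{0,\dots,M\}$ be the largest index such that

$$N_\ell\ge G^2(\gamma_\ell+V)/\gamma_\ell^3\qquad\text{for all }1\le\ell\le j.\tag{7}$$

Put $E_t=\sum_{\ell\le j}b_{t,\ell}$ and $D=\sum_tE_t$. Each round falls into one of three cases, to which we apply Lemma A.5.

- The round stops at a singleton $A_\ell$ with $\ell\le j$. Its action is the best survivor, so the proof of Lemma A.5 gives $r_t\le E_t$.
- The round probes a level $\ell\le j$. Then $r_t\le8\varepsilon_\ell+E_t$.
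- The round forms $A_{j+1}$, which then contains the support of $\pi_t$. Thus $r_t\le8\varepsilon_{j+1}+E_t$, and $r_t>0$ requires $\Delta_t\le8\varepsilon_{j+1}+E_t$. Splitting on whether $E_t\ge8\varepsilon_{j+1}$ gives $r_t\le2E_t+8\varepsilon_{j+1}\mathbf 1\{\Delta_t\le\gamma_{j+1}\}$.

Summing over rounds,

$$R_T\le\underbrace{\sum_{\ell\le j}8\varepsilon_\ell Q_\ell}_{\text{learning error}}+\underbrace{2D}_{\text{reference bias}}+\underbrace{\tfrac12\gamma_{j+1}N_{j+1}}_{\text{unresolved margins}}.\tag{8}$$

The first two terms vanish when $j=0$, so assume $j\ge1$ while bounding them. Let $\mathcal L$ be the set of restarting levels $\ell\le j$, and let $X=\sum_{\ell\in\mathcal L}X_\ell$.

**Learning error.** Lemmas A.3 and A.4, with $\sum_{\ell\le j}1/\varepsilon_\ell\le2/\varepsilon_j$, give

$$\sum_{\ell\le j}8\varepsilon_\ell Q_\ell\le\frac{64G^2}{\varepsilon_j}+46X.\tag{9}$$

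**Reference bias.** Lemma A.4 gives $D\le24X$. To bound $X$, we must control the visits caused by drift itself.

A visit to level $\ell\le j$ requires two actions in $A_\ell$. Lemma A.5 then gives $\Delta_t\le8\varepsilon_\ell+E_t$, so either $\Delta_t\le\gamma_\ell$ or $E_t>8\varepsilon_\ell$. Therefore

$$T_\ell\le N_\ell+\frac D{8\varepsilon_\ell}\le N_\ell+\frac{3X}{\varepsilon_\ell}.$$

With $Y=\sum_{\ell\in\mathcal L}G\sqrt{VN_\ell/\varepsilon_\ell}$, it follows that

$$X\le Y+\frac{2G\sqrt{3VX}}{\varepsilon_j}\le Y+\frac X2+\frac{6G^2V}{\varepsilon_j^2},\qquad\text{so}\qquad X\le2Y+\frac{12G^2V}{\varepsilon_j^2}.\tag{10}$$

For $\ell\le j$, condition (7) implies

$$\gamma_\ell N_\ell\ge\frac{G^2}{\gamma_\ell},\qquad \gamma_\ell N_\ell\ge G\sqrt{\frac{VN_\ell}{\gamma_\ell}}\ge\frac{G^2V}{\gamma_\ell^2}.$$

Thus $\rho_\ell\ge G^2/\gamma_\ell$. If $\gamma_\ell\le128V$, which holds for every restarting level, then also $\rho_\ell\ge G\sqrt{VN_\ell/\gamma_\ell}\ge G^2V/\gamma_\ell^2$. If $\gamma_\ell>128V$, then $G^2V/\gamma_\ell^2\le G^2/\gamma_\ell\le\rho_\ell$. Consequently,

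$$Y\le4\sum_{\ell\le j}\rho_\ell,\qquad \frac{G^2}{\varepsilon_j}\le16\rho_j,\qquad\frac{G^2V}{\varepsilon_j^2}\le256\rho_j.\tag{11}$$

**Unresolved margins.** Suppose $j<M$, and write $\gamma=\gamma_{j+1}$ and $N=N_{j+1}$. By the maximality of $j$, we have $N<G^2(\gamma+V)/\gamma^3$. If $V\le\gamma$, this gives $\gamma N\le2G^2/\gamma$. If $V>\gamma$, it gives $\gamma N\le G\sqrt{2VN/\gamma}$. In both cases $\gamma N\le2\rho_{j+1}$.

If $j=M$, then $\gamma_{M+1}N_{M+1}\le4B\le\rho_1$. The last step uses $\gamma_1=4B$, $N_1=T$ and $G\ge4B$.

**Final bound.** Substituting these estimates and (9)–(11) into (8) gives $R_T\le C\sum_{\ell=1}^M\rho_\ell$. This proves Theorem 1. ∎

**Proof of Corollary 2.** Levels with $\gamma_\ell<\gamma$ have $N_\ell=0$ and contribute nothing. Every other level satisfies

$$\rho_\ell\le\min\{\gamma_\ell T,G^2/\gamma_\ell\}+\mathbf 1\{\gamma\le128V\}\min\{\gamma_\ell T,G\sqrt{VT/\gamma_\ell}\}.$$

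Summing the second entries over $\gamma_\ell\ge\gamma$ gives $O(G^2/\gamma)$ and $O(G\sqrt{VT/\gamma})$. Alternatively, split the two geometric sums at $G/\sqrt T$ and $(G^2V/T)^{1/3}$, respectively. This gives $O(G\sqrt T)$ and $O(G^{2/3}V^{1/3}T^{2/3})$. ∎

**KL-regularized form.** The distribution produced by CLARE can also serve as the reference in a KL-regularized policy step of the kind used by Jeon et al. Tilt it by $\exp(\hat u/\beta_{\rm ref})$, where $|\hat u|\le B$ and $\beta_{\rm ref}\ge B$. The support is unchanged, and the draws in a probe differ with probability at least $2\sigma'(2)>1/5$. Only Lemma A.3 is affected, where replacing $4/3$ by $10/9$ gives a supermartingale. Theorem 1 therefore holds with a larger $C$.

## B Proofs of the Lower Bounds in Section 2.3

### B.1 Preliminaries and Definitions

Put

$$\eta=5\gamma\le\frac1{20},\qquad k=\max\Big\{1,\Big\lfloor\frac{d-1}{2^{17}}\Big\rfloor\Big\},\qquad n_0=\Big\lfloor\frac{k^2}{16\eta^2}\Big\rfloor .$$

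Then $k\ge2^{-19}d$, $n_0\ge1$, and $n_0\asymp d^2/\gamma^2$ with absolute constants. Call $d$ *large* if $d>2^{17}$, and *small* otherwise.

**Code.** For small $d$, let $\mathcal C$ consist of one unit vector in $\mathbb R^{d-1}$. For large $d$, let $\mathcal C$ consist of $\lceil e^{30k}\rceil$ unit vectors in $\mathbb R^{d-1}$ whose pairwise inner products have absolute value at most $1/32$.

Independent normalized sign vectors have this property with positive probability. Indeed, by Hoeffding's inequality each pair fails with probability at most $2e^{-(d-1)/2048}\le2e^{-64k}$, and a union bound applies.

**Actions and contexts.** The actions are $\mathcal Y=\{y_0\}\cup\mathcal C$. A context is either the *idle* context $\circ$ or a subspace $S\subseteq\mathbb R^{d-1}$ of dimension at most $k$. Write $P_S$ for orthogonal projection, and say that $S$ *blocks* $y\in\mathcal C$ if $\|P_Sy\|_2>1/3$.

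Let $h_S(y)=P_{S^\perp}y$ for unblocked $y\in\mathcal C$, and let $h_S(y)=0$ for all other actions. Set $\phi(\cdot,y_0)=0$ and, for $y\in\mathcal C$,

$$\phi(\circ,y)=(-1,0),\qquad\phi(S,y)=\Big(-\frac{4\eta}3,\ \frac{h_S(y)}2\Big).$$

**Parameters and margin.** For $\omega\in\mathcal C\cup\{0\}$, let $\theta^\omega=(1/2,\,2\eta\omega)$. All features and parameters have norm at most one, and $\|\theta^\omega-\theta^0\|_2\le10\gamma$.

At the idle context, $y_0$ is optimal with margin $1/2$, and the feedback does not depend on $\omega$. At $S$, the action $y_0$ has utility zero, and $y\in\mathcal C$ has utility $\eta(\langle\omega,h_S(y)\rangle-2/3)$.

If $y=\omega$ is unblocked, this inner product is at least $8/9$. In every other case it is at most $1/32+1/3<4/9$. Hence the optimal action is $\omega$ when $\omega$ is an unblocked codeword, and $y_0$ otherwise. The margin is always at least $2\eta/9\ge\gamma$.

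**Episodes.** An episode has a fixed parameter, an integer budget $1\le b\le n_0$ and a length $L\ge16b$. A round is *costly* if its context is not idle and at least one draw differs from $y_0$. After $b$ costly rounds, the remaining contexts of the episode are idle. Let $F$ be the event that $b$ costly rounds occur.

Until then, the context is a subspace $S_t$. For small $d$, take $S_t=\{0\}$. For large $d$, let $\mu_t$ be the posterior on $\mathcal C$ computed from the uniform prior and the earlier observations of the episode. Let $S_t$ be spanned by

- the mean $\mathbb E_{\mu_t}\omega$, and
- the eigenvectors of $\mathbb E_{\mu_t}\omega\omega^\top$ with eigenvalue greater than $1/k$.

This matrix has trace one, so it has at most $k-1$ such eigenvalues, and $\dim S_t\le k$. The rule depends only on observed data and is used for every parameter, including $\theta^0$.

Let $\mathbb P_0$ be the law of the episode under $\theta^0$. Let $\mathbb P_1$ be its law under $\theta^\omega$, with $\omega$ uniform on $\mathcal C$. Divergences between them refer to the observed transcript. The learner may start from any state independent of $\omega$.

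### B.2 Auxiliary Lemmas

**Lemma B.1 (Blocking budget).** *A subspace of dimension at most $k$ blocks at most $32\cdot5^k$ codewords.*

*Proof.* Take a $1/2$-net of the unit sphere of $S$ with at most $5^k$ points. If $y$ is blocked, a net point $\zeta$ nearest to $P_Sy/\|P_Sy\|_2$ has $\langle y,\zeta\rangle\ge\frac13\cdot\frac78>\frac14$. If $m$ codewords share this $\zeta$, then

$$m^2/16\le\Big\|\sum y\Big\|_2^2\le m+m^2/32 ,$$

so $m\le32$. ∎

**Lemma B.2 (Hidden change).** *We have $\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le1/50$, and for large $d$ this divergence is at most $\eta^4$. In each round, the $\mathbb P_1$-probability that the context is a subspace blocking $\omega$ is at most $1/12$.*

*Proof.* Given the observed past, the laws of the context and the draws do not depend on $\omega$. Only the labels of costly rounds carry information. In such a round the logit is $z_0+\eta\langle\omega,h\rangle$, where

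$$|z_0|\le2\eta/3,\qquad h=h_{S_t}(y_t^{(1)})-h_{S_t}(y_t^{(2)})\in S_t^\perp,\qquad\|h\|_2\le2 .$$

Here $z_0$ is the logit under $\theta^0$. All these logits lie in $[-3\eta,3\eta]$, so the label probabilities lie in $[1/3,2/3]$. On that interval, the Bernoulli divergence satisfies $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))\le5(p-q)^2$.

For small $d$, nothing is blocked and $|\langle\omega,h\rangle|\le1$. The chain rule bounds the divergence by $5b(\eta/4)^2\le5/256<1/50$.

For large $d$, the choice of $S_t$ gives

$$\mathbb E_{\mu_t}\langle\omega,h\rangle=0,\qquad\mathbb E_{\mu_t}\langle\omega,h\rangle^2\le4/k.\tag{12}$$

Under $\mathbb P_1$, the conditional label probability is $\bar p=\mathbb E_{\mu_t}\sigma(z_0+\eta\langle\omega,h\rangle)$. By (12), the first-order Taylor term at $z_0$ vanishes. Since $|\sigma''(x)|\le|x|/8$,

$$|\bar p-\sigma(z_0)|\le\frac12\cdot\frac{3\eta}8\cdot\frac{4\eta^2}k\le\frac{\eta^3}k .$$

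The chain rule now gives $\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le5b\eta^6/k^2\le\eta^4<1/50$.

Next, the conditional mutual information between $\omega$ and a costly label is at most

$$\mathbb E_{\mu_t}\mathrm{kl}\big(\sigma(z_0+\eta\langle\omega,h\rangle),\sigma(z_0)\big)\le5\cdot\frac{\eta^2}{16}\cdot\frac4k .$$

The whole transcript therefore has mutual information $\mathcal I\le5b\eta^2/(4k)\le k$ with $\omega$.

By Fano's inequality for lists, a transcript-dependent set of at most $s<|\mathcal C|$ codewords contains $\omega$ with probability at most $(\mathcal I+\log2)/\log(|\mathcal C|/s)$. By Lemma B.1, we may take $s=32\cdot5^k$ for the blocked set. The bound is then at most $(k+\log2)/(24k)\le1/12$. ∎

**Lemma B.3 (Episode regret).** *Let $R$ be the regret of the episode.*

*(a) $\mathbb E_0R\ge\gamma b\,\mathbb P_0(F)/2$.*

*(b) If $\mathbb P_1(F)\le3/5$, then $\mathbb E_1R\ge\gamma L/4$.*

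*(c) Either $\mathbb E_0R\ge\gamma b/4$ or $\mathbb E_1R\ge\gamma L/4$.*

*Proof.* In expectation, $r_t$ equals the average suboptimality of the two draws. Under $\theta^0$, this average is at least $\gamma/2$ in each costly round. This proves (a).

On $F^c$, no context is idle and at least $L-b$ rounds draw $y_0$ twice. Under $\theta^\omega$, each such round costs at least $\gamma$ unless $\omega$ is blocked. By Lemma B.2,

$$\mathbb E_1R\ge\gamma\Big(L\,\mathbb P_1(F^c)-b-\frac L{12}\Big)\ge\gamma L\Big(\frac25-\frac1{16}-\frac1{12}\Big)\ge\frac{\gamma L}4 .$$

This proves (b).

Pinsker's inequality and Lemma B.2 give $|\mathbb P_1(F)-\mathbb P_0(F)|\le1/10$. For (c), use (a) if $\mathbb P_0(F)\ge1/2$, and (b) otherwise. ∎

### B.3 Dynamic regret lower bounds

**Proof of Theorem 3.** Rounds not assigned below use the idle context and keep the preceding parameter. Each random parameter path is drawn before play, so averaging yields a fixed path with at least the same expected regret.

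*Stationary term.* If $n<16$, present $S=\{0\}$ in the first round. The regret is at least $\gamma(1-\pi_1(y_0))$ under $\theta^0$, and at least $\gamma\pi_1(y_0)$ under any $\theta^\omega$ with $\omega\in\mathcal C$. One of these has expectation at least $\gamma/2\ge\gamma n/32$.

If $n\ge16$, use one episode with $L=n$ and $b=\min\{n_0,\lfloor n/16\rfloor\}$, and apply Lemma B.3(c). In both cases, some constant parameter gives

$$\mathbb ER_T\ge c\gamma\min\{n,n_0\}.\tag{13}$$

This proves the theorem when $V<20\gamma$ or $n<16n_0$.

*Drift term.* In the remaining case, set

$$W_0=\Big\lfloor\frac n{16n_0}\Big\rfloor,\qquad J=\min\Big\{\Big\lfloor\frac V{20\gamma}\Big\rfloor,W_0\Big\},\qquad W=\big\lfloor\sqrt{JW_0}\big\rfloor,\qquad L=\Big\lfloor\frac nW\Big\rfloor .$$

Then $1\le J\le W\le W_0$ and $L\ge16n_0$. Run $W$ episodes of length $L$ and budget $n_0$.

As long as fewer than $J$ episodes have been *shifted*, shift the next one with probability $q=J/(2W)\le1/2$. A shifted episode uses $\theta^\omega$ for a fresh uniform codeword, and every other episode uses $\theta^0$. The variation is at most $20\gamma J\le V$.

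The expected number of shifts is at most $J/2$. By Markov's inequality, each episode begins with fewer than $J$ earlier shifts with probability at least $1/2$. Condition on any such past. Lemma B.3(c) bounds the conditional expected regret of the episode below by

$$\min\{(1-q)\gamma n_0/4,\ q\gamma L/4\}.$$

Sum over episodes, and use $W\ge\sqrt{JW_0}/2$ and $JL\ge Jn/(2W)\ge8n_0\sqrt{JW_0}$. This gives

$$\mathbb ER_T\ge\frac\gamma{16}\min\{Wn_0,JL\}\ge\frac{\gamma n_0\sqrt{JW_0}}{32}\ge c\min\Big\{\gamma n,\ d\sqrt{\frac{Vn}\gamma}\Big\}.$$

The larger of this bound and (13) is at least a constant multiple of $\rho_{d,1/20}(n,\gamma)$. ∎

**Proof of Corollary 4.** For $\gamma\le1/100$ with $n(\gamma)\ge1$, apply Theorem 3 with $n=n(\gamma)$. Its environment has $N(\gamma')=0$ for $\gamma'<\gamma$, and $N(\gamma')\le n(\gamma)\le n(\gamma')$ for $\gamma\le\gamma'<1/2$. For larger $\gamma'$ we have $n(\gamma')=T$. The environment therefore belongs to the class, which proves the lower bound.

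For the upper bound, apply Theorem 1 with $\delta=1/T$. The function $\rho$ is nondecreasing in $n$, and $\rho_{G,128}\le(G/d)^2\rho_{d,128}$. A level with $1/100<\gamma_\ell\le4B$ satisfies

$$\rho_{d,128}(T,\gamma_\ell)\le400B\,\rho_{d,128}(T,1/100).$$

The failure event adds at most $2B$ to the expectation. This is absorbed because $\rho_{d,128}(T,1/100)\ge1/100$. ∎

**Proof of Proposition 5.** Put

$$J=\Big\lfloor\frac V{20\gamma}\Big\rfloor,\qquad W=\max\Big\{2J,\Big\lceil\frac{8R_0}{\gamma n_0}\Big\rceil\Big\}\le\max\Big\{2J,\frac{16R_0}{\gamma n_0}\Big\},\qquad L=\Big\lfloor\frac TW\Big\rfloor .$$

For small enough $c$, the hypotheses give $J\eta^4\le1/50$ and $L\ge16n_0$. Run $W$ episodes of length $L$ and budget $n_0$, and let $F_i$ be the event that episode $i$ exhausts its budget.

If all episodes use $\theta^0$, Lemma B.3(a) gives $\sum_i\mathbb P(F_i)\le2R_0/(\gamma n_0)\le W/4$. So at least $W/2\ge J$ episodes have $\mathbb P(F_i)\le1/2$.

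Shift $J$ of these episodes, using independent uniform codewords. The variation is at most $V$. By Lemma B.2 and the chain rule, the divergence of the whole transcript from its unshifted law is at most $J\eta^4\le1/50$. By Pinsker's inequality, each shifted episode exhausts its budget with probability at most $3/5$. Lemma B.3(b) then gives

$$\mathbb ER_T\ge\frac{\gamma JL}4\ge\frac{\gamma JT}{8W}\ge c\min\Big\{\gamma T,\frac{d^2VT}{\gamma R_0}\Big\}.\qquad∎$$

**Proof of Proposition 6.** Let $n_{\ne}$ count the rounds in which the two draws differ. Take traces in the diversity condition and use $\|\psi_t\|_2^2\le4$. Each window then contains at least $c_0dW/8$ such rounds. There are at least $T/(2W)$ disjoint windows, so diversity implies $n_{\ne}\ge c_0dT/16$.

If the draws differ, one of them is suboptimal. This has conditional probability at most $2r_t/\gamma$. A Bernoulli variable $Z$ with mean $p$ satisfies $\mathbb Ee^Z\le e^{2p}$, so $\exp(n_{\ne}-4R_T/\gamma)$ has expectation at most one. By Markov's inequality, $n_{\ne}\le4R_T/\gamma+\log(1/\delta)$ with probability at least $1-\delta$. Combining the two bounds on $n_{\ne}$ proves the claim. ∎

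## C Limitations

Optimality is claimed for fixed $B$ and up to logarithmic factors. As in Jeon et al., the upper bound depends on $1/m_0$, which is exponential in $B$, and we have not optimized this dependence. The lower bound uses exponentially many actions and contexts that react to past observations, so it does not exclude a smaller power of $d$ in more restricted settings. The constants are not tuned, and we report no experiments.
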